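\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\mypara}[1]{\vspace{1.2ex}\noindent\textbf{\textit{#1}}\quad}
\newcommand{\bx}{\mathbb{X}}
\newcommand{\bu}{\mathbb{U}}
\newcommand{\bw}{\mathbb{W}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\err}{\mathcal{R}}
\newcommand{\dec}{\mathsf{s}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Limits of Model Learning and Parametric Sample Complexity]
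{Limits of Model Learning and Parametric Sample Complexity in Average-Cost Wasserstein Regular MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper concerns average-cost control of a contractive system whose $d$-dimensional disturbance law is known through $n$ samples. Zhou, Song and Y\"uksel bounded the loss of the empirical model's optimal policy by the Wasserstein rate $n^{-1/d}$, $d\ge3$, and asked whether $n^{-1/2}$ is attainable. We show that it cannot be attained by learning a model and solving it. There is one fixed problem, with linear dynamics, uniform noise and a Lipschitz cost, on which every $n$-point noise model loses at least a constant times $n^{-1/d-\eta}$, where $\eta>0$ may be prescribed. The same exponent limits every estimator of the noise law that does not use the cost. In terms of the state space, the empirical model has the parametric exponent exactly in dimensions one and two. On the other hand, we construct a learner that returns a stationary policy with loss $O(n^{-1/2})$ in every dimension, with no logarithmic factor and no minorization condition.
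\end{abstract}

\maketitle

\section{Introduction}
A controller who does not know the law of the disturbances usually estimates it and applies a policy that is optimal for the estimate. For contractive Lipschitz dynamics, the resulting loss is at most a constant times the Wasserstein-1 distance between the two laws. With $n$ samples in dimension $d\ge3$, that distance is typically of order $n^{-1/d}$. The bound looks wasteful, because the Wasserstein distance guards against all Lipschitz test functions, whereas a given problem has a single value function. For discounted cost it is indeed wasteful: Zhou, Song and Y\"uksel \cite[Theorem 4.4]{ZSY} obtain the rate $n^{-1/2}$ in every dimension. They leave the average-cost case open \cite[Remarks 4.2 and 4.3]{ZSY}.

This paper settles that case. The Wasserstein exponent turns out to be the true price of solving a learned model, and the parametric rate is nevertheless available to a learner that proceeds differently.

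\subsection{Preliminaries on Markov Decision Processes}
Let $\bx\subset\bR^{d_1}$ and $\bu\subset\bR^{d_2}$ be compact, and let $\bw\subset\bR^d$ be Borel. We study the system
\[
X_{t+1}=f(X_t,U_t,W_t),\qquad W_0,W_1,\ldots\ \text{i.i.d.\ with law }\mu\in\mathcal P(\bw),
\]
with stage cost $c(x,u)$. Each $\nu\in\mathcal P(\bw)$ defines a Markov decision process (MDP) with kernel
$\ct_\nu v(x,u):=\int v(f(x,u,w))\,\nu(dw)$. The average cost of a policy $\gamma$ is
\[
J_\infty(c,\ct_\nu,\gamma)(x):=\limsup_{T\to\infty}\frac1T\,\Exp^{\ct_\nu,\gamma}\Big[\sum_{t<T}c(X_t,U_t)\,\Big|\,X_0=x\Big],
\]
and $J^*_\infty(c,\ct_\nu)$ is its infimum over admissible policies. The average cost optimality equation (ACOE) reads
\begin{equation}\label{eq:acoe}
g+h(x)=\min_{u\in\bu}\{c(x,u)+\ct_\nu h(x,u)\},\qquad x\in\bx.
\end{equation}

\begin{definition}
A \emph{plug-in policy for $\nu$} is a Borel map $\gamma:\bx\to\bu$ that attains the minimum in \eqref{eq:acoe} for some solution $(g,h)$ with $h$ continuous.
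\end{definition}

These are the optimal policies of an approximate model in the sense of \cite{ZSY}. Our lower bounds hold for all of them, whichever solution is used and however ties are broken.

\subsection{Problem Statement, Organization, and Contributions}
The \emph{robustness error} of a policy is
\[
\err(\gamma):=\|J_\infty(c,\ct_\mu,\gamma)-J_\infty^*(c,\ct_\mu)\|_\infty .
\]
The learner knows $f$ and $c$ and receives $n$ independent samples from $\mu$, with empirical measure $\mu_n$. It must return a stationary policy, so it cannot continue to learn during deployment. We ask how small $\err$ can be made, by plug-in policies and by arbitrary learners.

\mypara{Organization of the paper.} Section \ref{sec:approx} proves a deterministic lower bound on the robustness error. Section \ref{sec:learning} derives the limits of model learning. Section \ref{sec:parametric} shows how to avoid them. Two probabilistic estimates are deferred to the appendix.

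\mypara{Contributions.} The results are as follows.
\begin{itemize}
\item[(i)] For each $\kappa<d$ there is a single Lipschitz cost for the system $X_{t+1}=(U_t,W_t)$, with uniform noise, such that for all large $n$ the plug-in policies of \emph{every} model with $n$ atoms have error at least a constant times $n^{-1/\kappa}$ (Theorem \ref{thm:universal}). This covers the empirical measure, optimal quantizers and quasi-Monte Carlo rules.
\item[(ii)] No estimator of $\mu$ that ignores the cost does better in the worst case (Theorem \ref{thm:estimators}). For $d\ge3$, the exponent $1/d$ in \cite[Theorem 4.3]{ZSY} is therefore optimal for this whole approach.
\item[(iii)] Plug-in policies for $\mu_n$ attain the parametric rate, up to a logarithm, on all regular systems of state dimension $d_1$ if and only if $d_1\le2$ (Theorems \ref{thm:lowdim} and \ref{thm:three}).
\item[(iv)] Solving the empirical model with discount factor $1-\log n/\sqrt n$ gives average-cost error $O(\log n/\sqrt n)$ (Theorem \ref{thm:discount}). A multilevel value iteration gives the optimal order $n^{-1/2}$ (Theorem \ref{thm:parametric}). Both hold in every dimension.
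\end{itemize}

\subsection{Literature Review}
We discuss the work closest to the lower and upper bounds in turn.

\mypara{Robustness and model learning.} Average-cost bounds in the Wasserstein metric go back to Gordienko, Lemus-Rodr\'iguez and Montes-de-Oca \cite{GLM}; see \cite{ZSY} for a unified treatment. The same metric motivates scenario generation by quantization \cite{Pflug}. For discounted problems with sampled disturbances, there are parametric rates \cite{WMSBZ,ZSY}, faster rates under growth and margin conditions \cite{WBG}, and limit theorems for the value function \cite{CIM}. These results keep the discount factor fixed.

It is classical that an $n$-point measure is at Wasserstein distance at least of order $n^{-1/d}$ from a law with bounded density \cite{Dudley}. This does not bound the error of a control problem from below, because the test function that detects the distance depends on the approximating measure. In our construction the cost is fixed first, and the ACOE itself produces the test function.

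For finite MDPs sampled independently at each state--action pair, Zurek and Chen \cite{ZC} prove near-optimal guarantees for average-reward plug-in methods. Their bounds involve the span of the estimated relative value function, and they show that this term cannot be dropped. In our examples that span is at most one for every model, and the failure comes from using the same noise model at all states. It resembles the failure of empirical risk minimization in stochastic convex optimization, which regularization repairs \cite{SSSS}.

\mypara{Regularization and variance reduction.} The use of a short planning horizon against overfitting appears in \cite{JKSL}, and the horizon $\sqrt n$ is used for finite MDPs in \cite{ZC}. Theorem \ref{thm:discount} combines this idea with the stability inequality of \cite{BKZ}. Theorem \ref{thm:parametric} builds on variance-reduced value iteration \cite{SWWY} and its truncated form \cite{JKSW}. The closest result is that of Lee, Bravo and Cominetti \cite{LBC}, who obtain the order $n^{-1/2}$ for finite average-reward MDPs, up to logarithms of the accuracy and of the number of states. We remove both logarithms by summing increments along a dyadic tree, a device familiar from \cite{DNPR}, with sample sizes that depend on the level as in \cite{Giles}.

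\subsection{Regularity of MDPs}
We write $|\cdot|$ for the norms on the spaces involved, and scale them so that $\bx$ and $\bu$ have diameter at most one. The following conditions are those of the average-cost part of \cite[Theorem 4.1]{ZSY}.

\begin{assumption}\label{ass:main}
\textbf{(a).} The cost $c$ is nonnegative, continuous, and $L_c$-Lipschitz in $x$, where $L_c>0$.

\noindent\textbf{(b).} The map $f$ is Borel. For each $w$ it is $\lambda$-Lipschitz in $x$, where $\lambda<1$, and $L_f$-Lipschitz in $(x,u)$ for the metric $|x-x'|+|u-u'|$.
\end{assumption}

Put $L:=L_c/(1-\lambda)$, $D:=d_1+d_2$, and $\Delta_v(\mu,\nu):=\|\ct_\mu v-\ct_\nu v\|_\infty$.

\begin{lemma}\label{lem:basic}
Suppose Assumption \ref{ass:main} holds, and let $\nu\in\mathcal P(\bw)$.

\noindent\textbf{(a).} The ACOE has a continuous solution $(g_\nu,h_\nu)$. For any such solution, $g_\nu=J^*_\infty(c,\ct_\nu)$ and $h_\nu$ is $L$-Lipschitz. Every discounted optimal value function is also $L$-Lipschitz.

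\noindent\textbf{(b).} If $v$ is bounded and Borel, and $(c+\ct_\nu v)(x,\gamma(x))\le a+v(x)$ for all $x$, then $J_\infty(c,\ct_\nu,\gamma)\le a$.

\noindent\textbf{(c).} We have $|g_\nu-g_\mu|\le\Delta_{h_\mu}(\mu,\nu)$. A plug-in policy $\gamma$ obtained from $h_\nu$ satisfies $\err(\gamma)\le\Delta_{h_\mu}(\mu,\nu)+\Delta_{h_\nu}(\mu,\nu)$.
\end{lemma}
\begin{proof}
Existence and the discounted bound follow from \cite[Theorem 2.3 and Lemma 2.3]{ZSY}. The modulus of continuity of a continuous solution satisfies $\omega(r)\le L_cr+\omega(\lambda r)$, whence $\omega(r)\le Lr$. Part (b) follows by summing along a trajectory. In the same way, the reverse inequality at all $(x,u)$ gives $J^*_\infty\ge a$. Taking $v=h_\nu$ identifies $g_\nu$, and taking $v=h_\mu$ gives the first claim in (c). For the second, apply (b) to $\ct_\mu$ with $v=h_\nu$.
\end{proof}

We normalize $\min h_\nu=0$, so that $h_\nu\le L$. In all lower bounds, $\bx,\bu,\bw$ are unit cubes, these cubes and their products carry the maximum norm, $c$ and $f$ are $1$-Lipschitz, and $f$ does not depend on $x$. Assumption \ref{ass:main} then holds with $\lambda=0$.

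\section{Limits of Robustness to Model Approximation}\label{sec:approx}
Subsection \ref{sec:embed} shows that a contractive system can imitate a system with long memory. Subsection \ref{sec:game} constructs a problem with long memory on which all sufficiently concentrated models perform badly.

\subsection{Embedding in a Contractive System}\label{sec:embed}
A \emph{game} consists of compact metric spaces $S,A,\bw_0$, a root $o\in S$, a continuous transition map $F:S\times A\times\bw_0\to S$, a continuous reward $r:S\times A\to\bR$, and a continuous metric $\rho$ on $S$. We require that some fixed action, repeated from $o$, never collects a negative reward.

\begin{definition}\label{def:mislead}
Let $\mu,\nu\in\mathcal P(\bw_0)$ and $\ell>0$. We say that $\nu$ \emph{misleads the game by $\ell$ under $\mu$} if there are $g\in\bR$ and a continuous $V$ with
\begin{equation}\label{eq:game}
g+V(s)=\max_{a\in A}\Big\{r(s,a)+\int V(F(s,a,w))\,\nu(dw)\Big\},\qquad s\in S,
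\end{equation}
such that the following hold, where the maximizing actions are called \emph{greedy}.

\noindent\textbf{(a).} $|V(s)-V(s')|<\rho(s,s')$ whenever $s\ne s'$.

\noindent\textbf{(b).} For some $w_0\in\supp\nu$, every sequence $s_{t+1}=F(s_t,a_t,w_0)$ with greedy actions visits $o$.

\noindent\textbf{(c).} If the disturbances are i.i.d.\ with law $\mu$, every nonanticipative choice of greedy actions from $o$ has $\limsup_T T^{-1}\Exp\sum_{t<T}r(s_t,a_t)\le-\ell$.
\end{definition}

To embed a game, we let the controller announce the state of the game as part of its action, and we charge for false announcements.

\begin{lemma}\label{lem:embed}
Let $\bx,\bu,\bw$ be unit cubes with $\bw_0\subset\bw$, and identify $S\times A$ homeomorphically with a subset $\bu_0\subset\bu$. Let $f:\bu\times\bw\to\bx$ be $1$-Lipschitz, let $f(\bu_0\times\bw_0)\subset\bx_0\subset\bx$, and let $\dec:\bx_0\to S$ be continuous with $\dec\circ f=F$ on $\bu_0\times\bw_0$. Suppose that
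\[
c_0(x,(s,a)):=\rho(\dec(x),s)-r(s,a)
\]
is $\Lambda$-Lipschitz on $\bx_0\times\bu_0$. Then there is a $1$-Lipschitz cost $c:\bx\times\bu\to[0,1]$ with the following property. Whenever $\nu$ misleads the game by $\ell$ under $\mu$, every plug-in policy $\gamma$ for $\nu$ has $\err(\gamma)\ge\ell/(4\Lambda)$.
\end{lemma}
\begin{proof}
Let $\tilde c$ be a $1$-Lipschitz extension of $c_0/\Lambda$ to $\bx\times\bu$, and set
\[
c(x,u):=\tfrac14\big(\tilde c(x,u)-\min\tilde c+3\dist(u,\bu_0)\big).
\]
Let $h$ be a continuous solution of the ACOE for $\nu$. It is $\frac14$-Lipschitz, because $f$ does not depend on $x$. Moving $u$ to a nearest point of $\bu_0$ therefore lowers $c+\ct_\nu h$ by at least $\frac14\dist(u,\bu_0)$, so all minimizers lie in $\bu_0$. It follows that $-4\Lambda h=H\circ\dec$ on $\bx_0$, where $H$ is continuous on $S$ and, for a constant $g'$,
\begin{equation}\label{eq:penalized}
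g'+H(s)=\max_{(s',a)}\Big\{r(s',a)-\rho(s,s')+\int H(F(s',a,w))\,\nu(dw)\Big\}.
\end{equation}
Indeed, the integral equals $-4\Lambda\int h(f((s',a),w))\,\nu(dw)$, so this formula defines $H$ on all of $S$. By Definition \ref{def:mislead}(a), the pair $(g,V)$ also solves \eqref{eq:penalized}, and its maximizers are exactly the pairs $(s,a)$ with $a$ greedy.

Put $e:=H-V$. If $s$ minimizes $e$ and $a$ is greedy at $s$, then
\[
g'-g+e(s)\ge\int e(F(s,a,w))\,\nu(dw)\ge e(s).
\]
If $s$ maximizes $e$ and $(s',a)$ is a maximizer for $H$ at $s$, then
\[
g'-g+e(s)\le\int e(F(s',a,w))\,\nu(dw)\le e(s).
\]
Hence $g'=g$, and equality holds throughout. In the second case this forces $s'=s$ and $a$ greedy. By continuity, $F(s,a,w_0)$ is again a minimizer in the first case and a maximizer in the second. Definition \ref{def:mislead}(b) shows that $o$ is both, so $e$ is constant.

Thus at each $x\in\bx_0$ a plug-in policy chooses $(\dec(x),a)$ with $a$ greedy. By (b), there is $x_0\in\bx_0$ with $\dec(x_0)=o$. From $x_0$, the process $\dec(X_t)$ plays the game with greedy actions, and the stage cost is a fixed constant minus $r/(4\Lambda)$. Truthful announcements with the action that never loses have average cost at most that constant. Property (c) completes the proof.
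\end{proof}

\subsection{A Lower Bound on the Robustness Error}\label{sec:game}
Fix $0<\kappa<d$, let $\bw=[0,1]^d$, and put $\delta_n:=(8n)^{-1/\kappa}$. Call $\nu\in\mathcal P(\bw)$ \emph{$n$-clustered} if it gives mass at least $\frac12$ to a union of at most $n$ Borel sets of diameter at most $\delta_n/4$. Every law supported on at most $n$ points is $n$-clustered.

\begin{theorem}\label{thm:universal}
Let $0<\kappa<d$. There are $d_2$, $n_0$, $c_*>0$ and a $1$-Lipschitz cost $c:\bx\times\bu\to[0,1]$ for the system
\begin{equation}\label{eq:linear}
X_{t+1}=(U_t,W_t),\qquad \bu=[0,1]^{d_2},\quad\bx=\bu\times[0,1]^d,
\end{equation}
all depending only on $d$ and $\kappa$, with the following property. For every $\mu$ with density at most $16^d$, every $n\ge n_0$, every $n$-clustered $\nu$, and every plug-in policy $\gamma$ for $\nu$,
\[
\err(\gamma)\ge c_*\,n^{-1/\kappa}.
\]
\end{theorem}

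The idea is to let a player buy $k$ draws of the noise and then bet that later disturbances return close to them. A clustered model predicts such returns, so the player buys. Under the true law the draws are almost never worth betting on, so the player discards them and buys again. Taking $k$ large makes the long betting phase too rare to dilute the fees.

Set
\[
\phi:=2^{-7},\qquad k:=\Big\lceil\frac{2(\kappa+1)}{\phi(d-\kappa)}\Big\rceil,\qquad C_d:=2^9\,32^d,\qquad\bar\delta:=\tfrac12\phi\,(2C_d)^{-k}.
\]
The states of the game are the root $o$ and the tuples $(j,\delta,\tau,y,b)$, with phase $j\in\{1,\ldots,k+2\}$, $0\le\tau\le\delta\le\bar\delta$, $y\in\bw^k$ and $b\in[0,1]^k$. An action consists of a stake in $[0,\bar\delta]$ and a bit, \emph{go} or \emph{stop}. With current disturbance $w$, the rules are as follows; coordinates not mentioned stay fixed.
\begin{itemize}
\item At $o$, the stake $\delta$ earns $-\phi\delta$ and leads to $(1,\delta,\delta,0,0)$.
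\item In phase $j\le k$, the reward is zero, $y_j$ becomes $w$, and the phase increases by one.
\item In phase $k+1$, stop earns zero and leads to $o$. Go earns $-\phi\delta$ and leads to phase $k+2$.
\item In phase $k+2$, stop earns $k^{-1}\sum_ib_i-\tau$ and leads to $o$. Go earns zero and updates
\[
b_i\leftarrow\max\{b_i,\tau-|w-y_i|\}\quad(1\le i\le k),\qquad\text{and then}\qquad\tau\leftarrow(\tau-\delta^{1+\kappa})_+ .
\]
\end{itemize}
Represent $o$ by the origin and the phase by $j/(k+2)$. Then $S\times A$ is a compact subset of $[0,1]^{d_2}$ with $d_2=k(d+1)+5$, and $F$ and $r$ are Lipschitz. A \emph{round} is the time between successive visits to $o$. Choose $n_0$ such that $\delta_{n_0}\le\bar\delta$ and $8n_0\ge k+3$.

\begin{lemma}\label{lem:solve}
There is $\Lambda_0=\Lambda_0(d,\kappa)$ such that, for $n\ge n_0$ and every $n$-clustered $\nu$, equation \eqref{eq:game} has a solution with $V$ $\Lambda_0$-Lipschitz, $V(o)=0$, and $g\ge2^{-7}\delta_n^{1+\kappa}$.
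\end{lemma}
\begin{proof}
For $g>0$, let $V_g(s)$ be the supremum of $\Exp_\nu\sum_{t<\sigma}(r(s_t,a_t)-g)$ from $s_0=s$. Here $\sigma\ge1$ is the first time at $o$, and the supremum is over nonanticipative actions for which $\sigma$ is bounded. The function $g\mapsto V_g(o)$ is finite and convex, hence continuous, and $V_1(o)<0$.

Consider the round that stakes $\delta_n$, goes in phase $k+1$, goes $8n$ times in phase $k+2$, and stops. It lasts $8n+k+3\le16n$ steps and ends with $\tau=0$. Take the clusters of $\nu$ to be disjoint. Those of mass at least $1/(4n)$ have total mass at least $\frac14$. If $y_i$ lies in such a cluster, one of the first $4n$ disturbances of phase $k+2$ lies in the same cluster with probability at least $1-e^{-1}\ge\frac12$. At that time $\tau\ge\delta_n/2$, so $b_i\ge\delta_n/4$. The expected reward of the round is therefore at least $\delta_n/32-2\phi\delta_n=\delta_n/64$. Thus $V_g(o)\ge0$ at $g=2^{-7}\delta_n^{1+\kappa}$, and we may fix $g\in[2^{-7}\delta_n^{1+\kappa},1)$ with $V_g(o)=0$. Put $V:=V_g$.

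After $t$ go steps in the last phase, the clock is $\tau_t=(\tau-t\delta^{1+\kappa})_+$. Where it is positive we have $t\delta^\kappa<1$. Hence $\tau_t$ is $(2+\kappa)$-Lipschitz on the triangle $0\le\tau\le\delta\le\bar\delta$, uniformly in $t$. Apply the same actions and disturbances from two states $s,s'$ of the same phase. The time $\sigma$ is the same, and the total rewards differ by at most $(6+2\kappa)|s-s'|$. Different phases are at least $1/(k+2)$ apart, and $|V|\le k+3$. So $V$ has a Lipschitz constant depending only on $d$ and $\kappa$.

Finally, limit the number of go steps in the last phase, apply backward induction, and remove the limit. The values increase to $V$, which by monotone convergence solves \eqref{eq:game}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Take $\rho(s,s')=2\Lambda_0|s-s'|$ and the solution of Lemma \ref{lem:solve}. Then Definition \ref{def:mislead}(a) holds. In phase $k+2$ with $\tau=0$, go leaves the state unchanged and earns nothing, so it is not greedy because $g>0$. A greedy player with stake $\delta>0$ thus goes at most $T_\delta:=\lceil\delta^{-\kappa}\rceil$ times in that phase, and stops at once if $\delta=0$. This gives (b). We verify (c) in three steps.

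\smallskip\noindent\textbf{Greedy stakes are large.} A round with stake $\delta$ and $t$ go steps in the last phase earns at most $\delta-\tau_t\le t\delta^{1+\kappa}$. By \eqref{eq:game}, the expected reward of a greedy round under $\nu$ equals $g$ times its expected length. Hence every greedy stake satisfies $\delta^{1+\kappa}\ge g$, and so
\begin{equation}\label{eq:stake}
\delta\ge2^{-7}\delta_n .
\end{equation}

\noindent\textbf{Bets are rare under $\mu$.} Fix such a stake, and let $\psi(y):=\min\{1,T_\delta\,\nu\{w:|w-y|\le\delta\}\}$. Under $\nu$, the final value of $b_i$ has conditional mean at most $\delta\psi(y_i)$. Go can therefore be greedy in phase $k+1$ only if $k^{-1}\sum_i\psi(y_i)\ge\phi$. This requires $\psi(y_i)\ge\phi/2$ for at least $\phi k/2$ indices. By Fubini's theorem and the density bound,
\[
\int\psi\,d\mu\le T_\delta\,16^d(2\delta)^d\le2\cdot32^d\delta^{d-\kappa},\qquad\text{so}\qquad\mu\{\psi\ge\phi/2\}\le C_d\,\delta^{d-\kappa}.
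\]
In the true system the $y_i$ are independent with law $\mu$. Given the past, a round thus reaches phase $k+2$ with probability
\[
p\le(2C_d)^k\delta^{(d-\kappa)\phi k/2}\le(2C_d)^k\delta^{\kappa+1}\le\tfrac12\phi\,\delta^\kappa .
\]

\noindent\textbf{Each round loses.} Given the past, a round has expected length at most $k+2+p(T_\delta+1)\le k+3$. By \eqref{eq:stake}, its expected reward is at most $-\phi\delta+p\delta\le-2^{-15}\delta_n$. With $\ell:=2^{-15}\delta_n/(k+3)$, the sum of $r+\ell$ over a round therefore has nonpositive conditional mean. Sum over the rounds that begin before time $T$. Since \eqref{eq:stake} bounds the length of a round, the result differs from $\sum_{t<T}(r(s_t,a_t)+\ell)$ by an amount bounded independently of $T$. This proves (c).

Now apply Lemma \ref{lem:embed} with $f(u,w)=(u,w)$, $\bx_0=\bu_0\times\bw$ and $\dec=F$. Neither the game nor $\rho$ depends on $n$, $\mu$ or $\nu$, so the same is true of $\Lambda$ and $c$.
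\end{proof}

\begin{remark}
Take $2<\kappa<d$, $\mu$ uniform and $\nu=\mu_n$. By Lemmas \ref{lem:basic}(c) and \ref{lem:single}, both $\Delta_{h_\mu}(\mu,\mu_n)$ and the error in the optimal \emph{value} are $O(n^{-1/2})$ in mean. The error of the \emph{policy} is at least $c_*n^{-1/\kappa}$ for every sample. Thus contraction alone cannot give a bound $\err\le C\Delta_{h_\mu}$. Bounds that involve only the true value function do hold under discounting and under minorization \cite[Theorems 2.7 and 2.8]{ZSY}.
\end{remark}

\section{Application to Model Learning From Data}\label{sec:learning}
We first allow an arbitrary estimator of the noise law. We then return to the empirical measure and determine the state dimension at which it starts to fail.

\subsection{Arbitrary Estimators of the Noise Distribution}
A \emph{model learner} is a measurable, possibly randomized, map from $n$ samples to a law $\nu_n\in\mathcal P([0,1]^d)$. It may depend on the dynamics and on the density bound, but not on the cost.

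\begin{theorem}\label{thm:estimators}
Let $0<\kappa<d$, and consider the system \eqref{eq:linear} of Theorem \ref{thm:universal}. There is $c'_*>0$ such that, for every $n\ge n_0$ and every model learner, one can find a law $\mu$ with density at most $16^d$ and a $1$-Lipschitz cost $c:\bx\times\bu\to[0,1]$ for which the following holds. With probability at least $\frac14$, every plug-in policy $\gamma$ for $\nu_n$ has $\err(\gamma)\ge c'_*n^{-1/\kappa}$.
\end{theorem}
\begin{proof}
Let $q:=\lceil1/(2\delta_n)\rceil$ and $\zeta:=1/(8q)\in[\delta_n/8,\delta_n/4]$. Partition the cube into $q^d$ equal cubic cells, and each cell into $8^d$ boxes of side $\zeta$. Select one box in each cell, uniformly and independently. Let $\mu$ be uniform on the union of the closed cubes of side $\zeta/2$ concentric with the selected boxes. Its density there is $16^d$.

Every cell has the same $\mu$-mass. Given the sample, the selections in cells without a sample point are therefore still uniform. The selected boxes of those cells have expected $\nu_n$-mass at most $8^{-d}$, and so have mass at most $\frac14$ with probability at least $\frac12$. In that case one of the following occurs:
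\begin{itemize}
\item[(A)] the boxes that contain sample points have $\nu_n$-mass at least $\frac12$;
\item[(B)] the unselected boxes have $\nu_n$-mass at least $\frac14$.
\end{itemize}
Hence we can fix a selection, and one of the two events, such that this event has probability at least $\frac14$.

On (A) the law $\nu_n$ is $n$-clustered, and we use the cost of Theorem \ref{thm:universal}. For (B), put $\varphi(w):=\min\{\zeta/4,\dist(w,\supp\mu)\}$, so that $\int\varphi\,d\mu=0$ and, on (B), $\int\varphi\,d\nu_n\ge\zeta/16$. Writing the state as $(u',w)$, take
\[
c((u',w),u):=\tfrac12+\tfrac12u'_1\big(\zeta/32-\varphi(w)\big).
\]
Every solution $h$ of the ACOE equals this function of the state up to a constant. On (B) a plug-in policy therefore always chooses $u_1=1$. Its true average cost is $\frac12+\zeta/64$, whereas $u_1=0$ gives $\frac12$.
\end{proof}

For $d\ge3$ the empirical measure has expected error $O(n^{-1/d})$ on this class, by Lemma \ref{lem:basic}(c) and the Wasserstein rate used in \cite[Theorem 4.3]{ZSY}. So $1/d$ is the best exponent that a model learner can guarantee over all finite state and action dimensions.

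\subsection{The Critical State Dimension}
Uniform convergence gives the following upper bound. The case $d_1=1$ is observed in \cite[Remark 4.2]{ZSY}.

\begin{theorem}\label{thm:lowdim}
Under Assumption \ref{ass:main}, any plug-in policy $\gamma$ for $\mu_n$, chosen measurably, satisfies for $n\ge2$
\[
\Exp[\err(\gamma)]\le C\begin{cases}n^{-1/2},&d_1=1,\\ n^{-1/2}\log n,&d_1=2,\\ n^{-1/d_1},&d_1\ge3,\end{cases}
\]
where $C$ depends only on $d_1,d_2,L,L_f$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:basic}(c), $\err(\gamma)\le2\sup_h\Delta_h(\mu,\mu_n)$, with the supremum over $L$-Lipschitz $h:\bx\to[0,L]$. These functions have uniform metric entropy $O(r^{-d_1})$ at scale $r$ \cite[Theorem 2.7.1]{VW}; extend them to a cube if necessary. Covering $\bx\times\bu$ as well shows that the functions $w\mapsto h(f(x,u,w))$ obey the same bound. Symmetrization and chaining down to scale $r_0$ bound the expectation by $C(r_0+n^{-1/2}\int_{r_0}^1r^{-d_1/2}dr)$. Take $r_0=n^{-1/\max\{2,d_1\}}$.
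\end{proof}

\begin{theorem}\label{thm:three}
Let $d_1\ge3$ and $0<\eta\le\frac1{10}$. There are dimensions $d_2,d$, depending only on $\eta$, such that for every large $n$ one can find $1$-Lipschitz maps $f:\bu\times\bw\to\bx$ and $c:\bx\times\bu\to[0,1]$ on the unit cubes, and a law $\mu$, for which the following holds. With probability at least $\frac13$, every plug-in policy $\gamma$ for $\mu_n$ has
\[
\err(\gamma)\ge n^{-1/d_1-1/d_1^2-2\eta}.
\]
\end{theorem}

Since $\frac13+\frac19<\frac12$, the parametric exponent already fails for $d_1=3$. The proof stores successive draws at successively finer scales of the same $d_1$ coordinates. To save room, an accepted draw is replaced by one of several hash values, in the spirit of a Bloom filter \cite{Bloom}.

\subsubsection{The game}
Put $m:=\lceil16/\eta\rceil$ and $k:=\lceil1/\eta\rceil$. Let $M$ be the least power of two that is at least $n^{1+\eta}$, let $R:=4\lceil(mM)^{1/d_1}\rceil$, and let $q$ be the least power of two that is at least $Rn^\eta$. Set
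\[
N:=Mq,\qquad\theta:=\frac1{32mR},\qquad p:=\theta n^{-\eta},\qquad z_i:=R^{1-i}.
\]
For large $n$ we have $m\le q\le M$, $N\le n^2$ and $8m\le R\le\sqrt n$.

The set $Y$ of \emph{tickets} is a disjoint union of $M/q$ affine planes over the field $\mathbb F_q$, so $|Y|=N$. Fix $m$ directions, and let $B_l(y)$ be the line through $y$ in direction $l$. There are $mM$ such lines. Each contains a fraction $1/M$ of the tickets, and two of the lines through $y$ meet only at $y$.

A disturbance is a triple $(e,y',l)$ with independent components. The ticket $y'$ and the direction $l$ are uniform. The mark $e$ is \emph{reset} with probability $1/n$, \emph{slip} with probability $\theta$, and \emph{normal} otherwise. This defines $\bw_0$ and $\mu$.

A \emph{position} $\omega$ is a word. It is either a stack of lines $\sigma=B_1\cdots B_j$ with $0\le j\le k$, or a stack with a pending ticket, $\sigma y$, with $j<k$. In both cases $j$ is its \emph{depth}. A state is a pair $(\omega,b)$ with $b\in\{0,1\}^k$, and $o=(\emptyset,0)$. The actions are \emph{play} and \emph{pass}. A reset leads to $o$. Otherwise the new flags are $b_i=\mathbf 1\{i\le j,\ y'\in B_i\}$, and the position changes as follows.
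\begin{itemize}
\item Pass leads from $\sigma$ or $\sigma y$ to $\sigma$, with no fee. At depth $k$, play acts as pass.
\item Play at $\sigma$, with $j<k$, has fee $z_{j+1}/8$. It leads to $\sigma y'$ on a normal mark. On a slip it removes the last line of $\sigma$, if there is one.
\item Play at $\sigma y$ has fee $z_{j+1}/2$ and leads to $\sigma B_l(y)$.
\end{itemize}
The reward is $\sum_iz_ib_i$, computed with the current flags, minus the fee of the chosen action. The \emph{type} of a state consists of its depth, its flags, and whether a ticket is pending. For $s\ne s'$ put $\rho(s,s'):=(2m+3)z_i$, where $i=1$ if the types differ, and otherwise $i$ is the index of the first letter at which the words differ. This is an ultrametric.

Let $I$ be the set of indices of the samples that are not resets, and let $\#B$ count those whose ticket lies in $B$. Put $G:=\{y:\sum_l\#B_l(y)\ge m/8\}$. Let $\mathcal E$ be the event that
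\begin{itemize}
\item[(E1)] $|I|=n-1$;
\item[(E2)] $\#B\le m$ for every line;
\item[(E3)] within $I$, slips have frequency at most $2\theta$ and each direction has frequency at most $2/m$;
\item[(E4)] $|G|\le pN$.
\end{itemize}
By Lemma \ref{lem:event}, $\mathbb P(\mathcal E)\ge\frac13$ for large $n$.

\subsubsection{Analysis of the plug-in policies}
\begin{lemma}\label{lem:stack}
For large $n$, on $\mathcal E$, the law $\mu_n$ misleads this game by $1/50$ under $\mu$.
\end{lemma}
\begin{proof}
Put $\beta:=1-1/n$ and $Z(\omega):=\sum_{i\le j}z_i\,\#B_i$, and write $\hat\Exp$ for the average over $I$. Let $v$ solve the discounted equation
\begin{equation}\label{eq:stack}
v(\omega)=\max_a\big\{Z(\omega)/n-\mathrm{fee}(\omega,a)+\beta\,\hat\Exp\,v(\omega')\big\},
\end{equation}
where $\omega'$ is the next position. By (E1), $V(\omega,b):=\sum_iz_ib_i+v(\omega)$ and $g:=v(\emptyset)/n$ solve \eqref{eq:game}, with the same maximizers. Passing forever and (E2) give
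\begin{equation}\label{eq:range}
0\le Z(\omega)\le v(\omega)\le2m .
\end{equation}

\noindent\textbf{Regularity.} Consider pairs of positions with the same depth and pending status whose letters of index less than $i$ agree. A common action and disturbance preserve this relation. The fees agree, and the values of $Z$ differ by at most $2mz_i$. By \eqref{eq:stack}, the largest difference $\Xi$ of $v$ over such pairs satisfies $\Xi\le2mz_i/n+\beta\Xi$, so $\Xi\le2mz_i$. Together with $0\le V\le2m+2$, this gives Definition \ref{def:mislead}(a). Property (b) holds with $w_0$ the sampled reset.

\smallskip\noindent\textbf{At a stack $\sigma$ of depth $j<k$, only play is greedy.} If pass were greedy, then $v(\sigma)=Z(\sigma)$. Every line through a ticket $y$ sampled in $I$ has $\#B\ge1$. So playing at $\sigma y$ and using \eqref{eq:range} gives $v(\sigma y)\ge Z(\sigma)+(\beta-\frac12)z_{j+1}$. The position after a slip has value at least $Z(\sigma)-mRz_{j+1}$. By (E3), play at $\sigma$ therefore yields at least
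\[
Z(\sigma)+z_{j+1}\Big(\beta\big[(1-2\theta)(\beta-\tfrac12)-2\theta mR\big]-\tfrac18\Big).
\]
The factor in parentheses tends to $5/16$, a contradiction for large $n$.

\smallskip\noindent\textbf{At $\sigma y$, play is greedy only if $y\in G$.} We claim that
\begin{equation}\label{eq:increment}
v(\sigma B)\le v(\sigma)+\xi,\qquad\xi:=z_{j+1}\big(\#B+\tfrac14\big).
\end{equation}
Let $\bar v$ be the maximum of $v$ over the positions that begin with $\sigma B$. At these positions $Z\le Z(\sigma)+\xi$, because $2mz_{j+2}\le z_{j+1}/4$. Without a reset, the next position is of the same kind or equals $\sigma$. If $\bar v>v(\sigma)$, then \eqref{eq:stack} gives $\bar v\le(Z(\sigma)+\xi)/n+\beta\bar v$, and so $\bar v\le Z(\sigma)+\xi\le v(\sigma)+\xi$. This proves the claim. If play is greedy at $\sigma y$, then \eqref{eq:increment} and (E3) yield
\[
\tfrac12z_{j+1}\le\beta\,\hat\Exp\big[v(\sigma B_l(y))-v(\sigma)\big]\le z_{j+1}\Big(\frac2m\sum_l\#B_l(y)+\frac14\Big),
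\]
which says that $y\in G$.

\smallskip\noindent\textbf{The loss under $\mu$.} Play greedily from $o$ for $T$ steps. Let $\pi_j$ be the expected fraction of these steps spent at depth $j$ with no pending ticket. The corresponding fraction with a pending ticket is at most $\pi_j$. With a pending ticket in $G$, it is at most $p\pi_j$ by (E4). The set of positions of depth at least $j+1$ cannot be left more often than it is entered. Counting exits by slips and by resets, respectively,
\[
\theta\pi_{j+1}\le p\pi_j\quad(j+1<k),\qquad\pi_k/n\le p\pi_{k-1}.
\]
Thus $\pi_j\le n^{-\eta j}\pi_0$ for $j<k$, and $\pi_k\le n^{1-\eta k}\pi_0\le\pi_0$. For large $n$ we obtain $1\le2\sum_{j<k}\pi_j+\pi_k\le5\pi_0$. The fee $\frac18$ is therefore paid in at least a fifth of the steps on average. The flags earn at most $2/M$ per step in expectation. The average reward is at most $2/M-1/40\le-1/50$.
\end{proof}

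\begin{proof}[Proof of Theorem \ref{thm:three}]
Assign to the lines a $(4/R)$-separated family of points $\chi(B)\in[0,1]^{d_1}$, and to the tickets an $N^{-1/d_1}$-separated family $\chi(y)\in[0,1]^{d_1}$. Send a word $\omega$ to $\sum_iz_i\chi(\omega_i)\in[0,2]^{d_1}$. Suppose two states of one type first differ at letter $i$. If that letter is a ticket, it is the last one, and the images are at least $z_iN^{-1/d_1}$ apart. If it is a line, they are at least $z_i(4/R-2/R)$ apart, which is larger for large $n$ because $N/M\to\infty$.

There are $(2k+1)2^k$ types. Translate their images by distinct multiples of $3$ along one axis, and rescale. This gives an injection $\iota:S\to[0,n^{-\eta}]^{d_1}$ with
\[
\rho(s,s')\le Cn^\eta N^{1/d_1}|\iota(s)-\iota(s')|,
\]
where $C$ does not depend on $n$. The sets $S\times A$ and $\bw_0$ have at most $n^{2k+2}$ elements. We may thus identify them with $n^{-\eta}$-separated subsets of the unit cube of dimension $d_2=d:=\lceil(2k+2)/\eta\rceil$. Then $\iota\circ F$ is $1$-Lipschitz. Extend each of its coordinates and truncate to obtain a $1$-Lipschitz $f:\bu\times\bw\to\bx$.

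Lemma \ref{lem:embed} applies with $\bx_0=\iota(S)$ and $\dec=\iota^{-1}$. Since $\rho$ and $r$ are bounded independently of $n$, we can take
\[
\Lambda=O\big(n^\eta N^{1/d_1}\big)=O\big(n^{\eta+(1+2\eta)/d_1+(1+\eta)/d_1^2}\big)=o\big(n^{1/d_1+1/d_1^2+2\eta}\big).
\]
Lemmas \ref{lem:stack} and \ref{lem:event} finish the proof.
\end{proof}

\section{Parametric Sample Complexity under the Average-Cost Criterion}\label{sec:parametric}
The preceding examples rely on a plan that pays off only after about $n$ steps. We now give two learners whose planning horizon is at most of order $\sqrt n$. Neither needs regularity of $f$ in $w$ or any assumption on $\mu$.

\subsection{Discounting as Regularization}
\begin{theorem}\label{thm:discount}
Suppose Assumption \ref{ass:main} holds and $n\ge3$. Let $\gamma$ attain the minimum in the $\beta$-discounted optimality equation for $\mu_n$. Then
\[
\Exp[\err(\gamma)]\le C\Big(1-\beta+\frac{\log^2n}{(1-\beta)n}+\sqrt{\frac{\log n}{n}}\Big),
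\]
where $C$ depends only on $D,L,L_f$. For $\beta=1-\log n/\sqrt n$, the bound is $O(\log n/\sqrt n)$.
\end{theorem}
\begin{proof}
Let $V$ be the discounted optimal value function for $\mu_n$, and let $v:=V-\min V$, which takes values in $[0,L]$. The function $h_{\mu_n}+g_{\mu_n}/(1-\beta)$ is a supersolution of the discounted equation, so $(1-\beta)V\le g_{\mu_n}+(1-\beta)L$. Along $\gamma$ we have $c+\ct_{\mu_n}v=v+(1-\beta)\ct_{\mu_n}V$. Lemma \ref{lem:basic} now gives
\[
\err(\gamma)\le(1-\beta)L+\Delta_{h_\mu}(\mu,\mu_n)+\Delta_v(\mu,\mu_n).
\]
The middle term has mean $O(n^{-1/2})$ by Lemma \ref{lem:single}.

For the last term we use \cite[Corollary 8]{BKZ}, which states the following. Suppose a sample-dependent function $\varphi:\bw\to[0,L]$ changes uniformly by at most $\xi$ when one sample is replaced. Then, for $t\ge1$, with probability at least $1-e^{-t}$,
\[
\Big|\int\varphi\,d(\mu_n-\mu)\Big|\le C\big(\xi\,t\log n+L\sqrt{t/n}\big).
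\]
Replacing one sample changes the Bellman operator at $V$ by at most $L/n$. It therefore changes $v$ by at most $\xi:=2L/((1-\beta)n)$. Apply the inequality to $\varphi=v(f(x,u,\cdot))$ for $(x,u)$ in a $(1/n)$-net of size at most $(1+4n)^D$, with $t=D\log(1+4n)+\log n$. Passing from the net to $\bx\times\bu$ adds $2LL_f/n$. The exceptional event has probability at most $1/n$ and adds at most $L/n$ to the mean.
\end{proof}

\subsection{A Learner with the Optimal Rate}
Let $n\ge16$, let $K=2^J$ be the largest power of two not exceeding $\sqrt n/2$, and put
\[
\epsilon:=2L/K\in[4L/\sqrt n,\,8L/\sqrt n].
\]
A time $t\in\{1,\ldots,K-1\}$ has \emph{level} $j\in\{1,\ldots,J\}$ if it is an odd multiple of $2^{J-j}$. Its \emph{parent} $t^-:=t-2^{J-j}$ is zero or has a lower level. Give each time of level $j$ its own batch of
\[
m_j:=\lfloor n2^{-3j/2-1}\rfloor\ge n2^{-3j/2-2}
\]
samples, with empirical measure $\mu^{(t)}$. There are $2^{j-1}$ times of level $j$, so the batches use at most $\frac n4\sum_{j\ge1}2^{-j/2}<n$ samples.

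Algorithm \ref{alg:main} tries increasing values $a$ of the average cost, using the same batches for each. Its iterates are $L$-Lipschitz and satisfy $v_t-\epsilon\le v_{t+1}\le v_t$.

\begin{algorithm}[t]
\caption{Multilevel Value Iteration for the Average Cost}\label{alg:main}
\begin{algorithmic}[1]
\Require $f$, $c$, $L$, and the batches $\mu^{(1)},\ldots,\mu^{(K-1)}$
\For{$a=0,\epsilon,2\epsilon,\ldots$}
\State $v_0:=0$ and $q_0:=c$
\For{$t=0,\ldots,K-1$}
\State If $t\ge1$, set $q_t:=q_{t^-}+\ct_{\mu^{(t)}}(v_t-v_{t^-})$
\State Let $\gamma_t(x)$ be the lexicographically least minimizer of $q_t(x,\cdot)$
\State $b_t(x):=\max_{x'\in\bx}\{\min_uq_t(x',u)-a-L|x-x'|\}$
\State $v_{t+1}:=\max\{v_t-\epsilon,\ \min\{v_t,b_t\}\}$
\EndFor
\If{$v_K<0$ everywhere (the run \emph{succeeds})}
\State \Return $\hat\gamma(x):=\gamma_{t(x)}(x)$, where $t(x)$ is the last $t$ with $v_{t+1}(x)<v_t(x)$
\EndIf
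\EndFor
\end{algorithmic}
\end{algorithm}

For the run with trial value $a$, let $E_a:=\max_{t<K}\|q_t-c-\ct_\mu v_t\|_\infty$.

\begin{lemma}\label{lem:run}
\textbf{(a).} If $a\ge g_\mu+E_a+\epsilon$, the run succeeds.

\noindent\textbf{(b).} If the run succeeds, its policy satisfies $J_\infty(c,\ct_\mu,\hat\gamma)\le a+E_a$.
\end{lemma}
\begin{proof}
For (a), we show by induction that $v_t\le h_\mu-t\epsilon$. This holds for $t=0$. If it holds at $t$, then the ACOE gives
\[
\min_uq_t(\cdot,u)-a\le g_\mu+h_\mu-t\epsilon+E_a-a\le h_\mu-(t+1)\epsilon .
\]
The right side is $L$-Lipschitz, so it also bounds $b_t$, and hence $v_{t+1}$. Thus $v_K\le L-K\epsilon<0$.

For (b), fix $x$ and let $t=t(x)$. Since the iterate decreases at $x$ in this step, $v_{t+1}(x)\ge b_t(x)$. Using $v_t\ge v_K$, we get
\[
v_K(x)=v_{t+1}(x)\ge q_t(x,\hat\gamma(x))-a\ge(c+\ct_\mu v_K)(x,\hat\gamma(x))-E_a-a .
\]
Now apply Lemma \ref{lem:basic}(b).
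\end{proof}

\begin{theorem}\label{thm:parametric}
Suppose Assumption \ref{ass:main} holds and $n\ge16$. Algorithm \ref{alg:main} returns a deterministic stationary policy $\hat\gamma$. There is an absolute constant $C$ such that, for every $s\ge1$, with probability at least $1-4e^{-s}$,
\[
\err(\hat\gamma)\le\frac{C\,L_c}{1-\lambda}\sqrt{\frac{(d_1+d_2)\log(2+L_f)+s}{n}} .
\]
In particular, $\Exp[\err(\hat\gamma)]=O(n^{-1/2})$, uniformly in $\mu$.
\end{theorem}
\begin{proof}
Write $D':=D\log(2+L_f)$, and fix $a$. If $t$ has level $j$, the increment $v_t-v_{t^-}$ is $2L$-Lipschitz and bounded by $2^{J-j}\epsilon=2^{1-j}L$. It is determined by the batches before $t$, and so is independent of $\mu^{(t)}$. Apply Lemma \ref{lem:single} conditionally, and use $\log(2+2^{j-1}L_f)\le j\log(2+L_f)$. Outside an event of probability $e^{-s-2j}$,
\[
\Delta_{v_t-v_{t^-}}(\mu,\mu^{(t)})\le CL\,2^{-j}\sqrt{\frac{jD'+s+2j}{m_j}}\le C'L\,2^{-j/4}\sqrt j\,\sqrt{\frac{D'+s}{n}} .
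\]
The exceptional probabilities sum to at most $\sum_j2^{j-1}e^{-s-2j}\le e^{-s}$. Following parents from $t$ to $0$ expresses $q_t-c-\ct_\mu v_t$ as a sum of such errors, at most one from each level. Since $\sum_j2^{-j/4}\sqrt j<\infty$,
\begin{equation}\label{eq:Ea}
\mathbb P\Big(E_a>C_1L\sqrt{(D'+s)/n}\Big)\le e^{-s}.
\end{equation}
The same decomposition gives $E_a\le4L$ for every sample, so the algorithm terminates by Lemma \ref{lem:run}(a).

Now use \eqref{eq:Ea} for each $a\in\{0,\epsilon,2\epsilon,\ldots\}$, with $s+|a-g_\mu|/\epsilon$ in place of $s$. We have $\sum_ae^{-|a-g_\mu|/\epsilon}\le4$ and $L/\sqrt n\le\epsilon$. So with probability at least $1-4e^{-s}$, for all $a$,
\[
E_a\le C_1\epsilon\sqrt{D'+s}+C_1\sqrt{\epsilon|a-g_\mu|}\le e_*+\tfrac12|a-g_\mu|,\qquad e_*:=C_2\,\epsilon\sqrt{D'+s}.
\]
On this event, every $a\ge g_\mu+2e_*+2\epsilon$ succeeds by Lemma \ref{lem:run}(a). The first successful value $\hat a$ is therefore at most $g_\mu+2e_*+3\epsilon$. By Lemma \ref{lem:run}(b),
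\[
\err(\hat\gamma)\le\hat a-g_\mu+E_{\hat a}\le e_*+\tfrac32(\hat a-g_\mu)_+\le4e_*+5\epsilon .
\]
The bound on the mean follows by integrating over $s$.
\end{proof}

\begin{remark}
The order $n^{-1/2}$ cannot be improved. Take $\bx=\bu=\bw=\{0,1\}$, $f=|u-w|$, $c=x$ and $\mu\{1\}=\frac12\pm\frac1{8\sqrt n}$. State $0$ has frequency at least $\frac14$ under any policy, so a stationary policy with the wrong action there has error at least $1/(16\sqrt n)$. By Pinsker's inequality, every learner makes this mistake with probability at least $\frac14$ for one of the two signs.
\end{remark}

\begin{remark}
Contraction enters Theorem \ref{thm:parametric} only through the existence of an $L$-Lipschitz solution of the true ACOE. The theorem, with $L$ in place of $L_c/(1-\lambda)$, holds whenever such a solution exists for a known $L$.
\end{remark}

\section{Concluding Remarks}
Under Wasserstein contraction, the optimal average cost and a near-optimal stationary policy can both be learned at the rate $n^{-1/2}$. Solving the ACOE of a learned model can be far worse, and for $d\ge3$ its best guaranteed exponent is that of Wasserstein estimation.

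Some finer questions are not answered here. The state and action dimensions in Theorem \ref{thm:universal} grow as $\kappa\uparrow d$, and its constants are very small. For a fixed state dimension $d_1\ge3$ and unrestricted action and noise dimensions, we locate the worst-case exponent of the empirical plug-in policy only within $[1/d_1,\,1/d_1+1/d_1^2]$. We also do not know whether the logarithms in Theorems \ref{thm:lowdim} and \ref{thm:discount} are needed.

\appendix
\section{Statistical analysis}
\subsection{A single test function}
\begin{lemma}\label{lem:single}
Let $f$ be $L_f$-Lipschitz in $(x,u)$, and let $v:\bx\to[-b,b]$ be a fixed $2L$-Lipschitz function. For every $s>0$, with probability at least $1-e^{-s}$,
\[
\Delta_v(\mu,\mu_m)\le Cb\sqrt{\frac{D\log(2+LL_f/b)+s}{m}},
\]
where $\mu_m$ is the empirical measure of $m$ samples and $C$ is an absolute constant.
\end{lemma}
\begin{proof}
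By a volume comparison, $\bx\times\bu$ has an $r$-net of size at most $(1+4/r)^D$. The functions $w\mapsto v(f(x,u,w))$ therefore have a uniform $r$-net of size at most $(1+8LL_f/r)^D$. The entropy integral bound \cite[Theorem 2.14.1]{VW} gives
\[
\Exp\,\Delta_v(\mu,\mu_m)\le\frac{C}{\sqrt m}\int_0^b\sqrt{1+D\log(1+8LL_f/r)}\,dr\le C'b\sqrt{\frac{D\log(2+LL_f/b)}{m}} .
\]
Replacing one sample changes $\Delta_v$ by at most $2b/m$. The bounded differences inequality completes the proof.
\end{proof}

\subsection{The sampling event in Theorem \ref{thm:three}}
\begin{lemma}\label{lem:event}
For all large $n$, $\mathbb P(\mathcal E)\ge\frac13$.
\end{lemma}
\begin{proof}
Condition (E1) has probability $(1-1/n)^{n-1}\ge1/e>\frac13$. It suffices to show that each other condition fails with probability $o(1)$. For (E2), a union bound gives $mM(n/M)^m\le mn^{2-\eta m}=o(1)$. For (E3), Chebyshev's inequality suffices, since $n\theta\to\infty$ and $m$ is fixed.

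For (E4), fix a ticket $y$. It is sampled with probability at most $n/N\le n^{-2\eta}/R=o(p)$. If it is not sampled, then $y\in G$ requires at least $m/8$ samples on the union of the lines through $y$, because those lines meet only at $y$. This has probability at most $(nm/M)^{m/8}=O(n^{-2})=o(p)$. Hence $\Exp|G|=o(pN)$, and Markov's inequality applies.
\end{proof}

\end{document}
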